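# A Short Proof of Multiple Robustness for Empirical Likelihood Weighting in Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Multiply Robust (MR) estimator of the Average Treatment Effect (ATE) combines many fitted treatment and outcome models. The main theorem of Rostami and Saarela says that one consistent model, however slowly it converges, makes the estimator consistent. We prove this from one exact identity for each type of model, with no auxiliary likelihood problem, Taylor expansion or uniform law of large numbers. We make the regularity conditions explicit and show that the statement is false if they are omitted. The same two identities show that the estimator inherits the rate $n^{-r}$ of its best model. We also give a counterexample to the accompanying claim on asymptotic normality and variance, and prove a corrected version.

## 1 | INTRODUCTION

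Most estimators of the ATE take as input one fitted propensity score and one fitted outcome regression. When these come from neural networks, every hyperparameter setting gives a different candidate, and the observed data say little about which candidate is best for the causal question. The MR estimator avoids the choice by weighting each treatment arm so that all the candidates are balanced at once.

Han and Wang [2] introduced the estimator for missing data, building on Qin and Zhang [3]. Han [4] developed it further, and Wang [5] applied it to treatment effects. These papers use parametric candidates. Rostami and Saarela [1] allow general, slowly converging ones. Their main theorem (Theorem 3.1) is that MR is consistent when any one candidate is, and their abstract adds that an $n^r$-consistent candidate makes MR $n^r$-consistent.

The work in such a theorem lies in the case of a consistent propensity score. The established proof [2, 4], which [1] follows, has three stages. It solves an auxiliary empirical likelihood problem with the correct propensity score in its constraints. It matches that solution to the MR weights by a change of multipliers. It then shows that the auxiliary multiplier vanishes, either by estimating equation theory or, in [1], by a joint Taylor expansion in the multiplier and in every fitted model.

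Our first aim is to replace these stages by a single subtraction. The reciprocal of the MR weight and the good propensity score both lie in the span of the balanced functions. Subtracting their balance equations gives an exact equation for their difference, and positivity of the weights turns it into a bound. The fitted values enter only as numbers, so nothing is differentiated.

The ingredients have precedents. Li, Gu and Liu [7] interpreted MR as a doubly robust estimator built from combinations of the candidates. Xia and Qiu [8] showed, for a high-dimensional variant, that the multiplier selects the correct combination. The inequality that we apply to the exact equation is the device of Owen [9], which Hjort, McKeague and Van Keilegom [10] used with plug-in estimates. For a consistent outcome model the known argument is already short, and we keep its decomposition [1, 2, 6]. Our contribution is the direct route, and no result of these papers is assumed.

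Our second aim is to settle the rate and normality claims of [1]. We prove the rate under a condition that limits overfitting. The normality and variance claims in Theorem 3.2 of [1] are false as stated, and we correct them.

Section 2 fixes the notation and Section 3 states the results. Section 4 contains the counterexamples and Section 5 a short discussion. The proofs are in Section 6, where Section 6.1 is the whole proof of the main theorem.

## 2 | BACKGROUND

We observe IID triples $O_i=(Y_i,A_i,W_i)$, $i=1,\dots,n$, of outcome, binary treatment and covariates. We write $\mathbb E_n$ for the sample average, $|\cdot|$ for the Euclidean norm, and $\|f\|_n=(\mathbb E_n|f|^2)^{1/2}$. Limits of random quantities are in probability.

### 2.1 | Problem Setup and Assumptions

As in [1], we assume unconfoundedness, $Y=Y^A$, and $0<g<1$, where $g=\mathbb E[A\mid W]$. The potential outcomes are square integrable. The target is $\beta=\beta^1-\beta^0$, with $\beta^a=\mathbb E[Y^a]$.

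We write everything for the treated arm, where $Q=\mathbb E[Y\mid A=1,W]$ and
$$\beta^1=\mathbb E[Q]=\mathbb E[AY/g].$$
For the control arm, replace $A$ by $1-A$, replace each propensity score by its complement, and use the outcome regressions for $A=0$. Hypotheses are imposed on both arms. The good model may differ between them.

### 2.2 | First-Step Models

For fixed $K$ and $L$, collect the predictions for unit $i$ in
$$\hat h_i=(1,\hat g_i^1,\dots,\hat g_i^K,\hat Q_i^1,\dots,\hat Q_i^L)^T,\qquad 0<\hat g^k_i<1 .$$
They may be trained on the whole sample, by any method. The proof in [1] expands around limits of the fitted models and inverts a matrix $M$ of their weighted second moments. We state this as a condition.

**(C)** $\|\hat h-h\|_n\to0$ for a fixed function $h(W)$, and $\mathbb E[hh^T]$ is finite and nonsingular.

## 3 | MULTIPLY ROBUST ESTIMATOR

Let $n_1=\sum_iA_i$, and let $\hat C_i$ consist of the last $K+L$ coordinates of $\hat h_i-\mathbb E_n\hat h$. The MR estimator is $\hat\beta=\hat\beta^1-\hat\beta^0$, where
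$$\hat\beta^1=\mathbb E_n[wY],\qquad w_i=\frac{A_i}{\hat\pi_i},\qquad \hat\pi_i=\frac{n_1}{n}\big(1+\hat\gamma^T\hat C_i\big),\tag{1}$$
and $\hat\gamma$ solves $\mathbb E_n[w\hat C]=0$. These are equations (3)–(6) of [1]. Since the $w_i/n$ are empirical likelihood weights, the root is the one with $\hat\pi_i>0$ on treated units. On controls, $w_i=0$.

**Lemma 1.** For some vector $\hat\theta$,
$$\hat\pi=\hat\theta^T\hat h\qquad\text{and}\qquad \mathbb E_n[w\hat h]=\mathbb E_n[\hat h].\tag{2}$$

For a candidate $\hat g=\hat g^k$, put
$$\hat z=\frac{A\hat h}{\hat g},\qquad z=\frac{Ah}{g},\qquad B=\max_i|\hat z_i|,\qquad \Delta=\|\hat z-z\|_n+\|\hat h-h\|_n .$$
The two cases of the theorem are the following.

**(P)** Condition (C) holds and some $\hat g=\hat g^k$ has limit $g$, with $\mathbb E|z|^2<\infty$ and $B\Delta\to0$.

**(O)** Some $\hat Q=\hat Q^l$ satisfies $\|\hat Q-Q\|_n\to0$, and $\|w-Au\|_n\to0$ for a fixed function $u(W)$ with $\mathbb E[Au^2]<\infty$.

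The two tail requirements in (P) take the place of the finiteness of $M$ and the negligible Taylor remainder assumed in [1]. They are automatic, *at any rate of convergence*, if the predictions are bounded and $\hat g$ is bounded away from zero. In that case $B$ and $z$ are bounded, and $|\hat z-z|$ is at most a constant times $|\hat h-h|$. The convergence of the weights in (O) is assumed in [1] at equation (47).

**Lemma 2.** Under (P), $\hat\beta^1\to\beta^1$.

**Lemma 3.** Under (O), $\hat\beta^1\to\beta^1$.

The lemmas are proved in Section 6.1.

**Theorem 3.1.** If one propensity score model is consistent, as in (P), or one outcome model is consistent, as in (O), then $\hat\beta\to\beta$.

*Proof.* Apply Lemma 2 or Lemma 3 to each arm. □

A rate requires some limit on overfitting by the other models (Example 1). Call a uniformly bounded array $x_1,\dots,x_n$ *held out* if the indices are split in advance into a fixed number $J$ of folds, and on each fold $x_i=f(W_i)$ for a possibly random function $f$ independent of that fold's observations. Bounded fixed functions and bounded cross-fitted predictions [11] are examples.

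**Theorem 3.2.** Let $0<r\le\frac12$ and $c>0$. Assume (C), that $\hat h$ is uniformly bounded, and that $\|\hat h-\tilde h\|_n=O_p(n^{-r})$ for some held-out $\tilde h$. Suppose that either

(a) (P) holds, $g,\hat g\ge c$, and $\|\hat g-g\|_n=O_p(n^{-r})$; or

(b) (O) holds with $u>0$, $\max_i w_i\le1/c$ with probability tending to one, and $\|\hat Q-Q\|_n=O_p(n^{-r})$.

Then $\hat\beta-\beta=O_p(n^{-r})$.

For cross-fitted models one takes $\tilde h=\hat h$, so the other candidates may converge arbitrarily slowly. For models fitted in sample one may take $\tilde h=h$, if they converge at rate $n^{-r}$.

**Theorem 3.3.** In Theorem 3.2 let $r=\frac12$, and let the good model's coordinate of $\tilde h$ be the true function, $g$ or $Q$. Suppose that
$$\|\hat h-\tilde h-H\,\mathbb E_n\psi\|_n=o_p(n^{-1/2})\tag{3}$$
for a fixed bounded matrix function $H(W)$ and a mean-zero, square-integrable vector $\psi(O)$. Let $H_*$ be the good model's row of $H$. Then $\hat\beta^1-\beta^1=\mathbb E_n\phi^1+o_p(n^{-1/2})$, where
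$$\phi^1=\begin{cases} m-\beta^1+A(Y-m)/g-\mathbb E[(Q-m)H_*/g]\,\psi&\text{in case (a)},\\[2pt] Q-\beta^1+Au\,(Y-Q)+\mathbb E[(1-gu)H_*]\,\psi&\text{in case (b)},\end{cases}$$
and $m=\alpha^Th$ is defined by $\mathbb E[(Q-m)h/g]=0$. Consequently, with $\phi^0$ the control-arm analogue,
$$\sqrt n(\hat\beta-\beta)\xrightarrow{d}N\big(0,\operatorname{Var}(\phi^1-\phi^0)\big).$$

*Remark 1.* The existence of the weights is taken for granted in [1]. They exist whenever some positive weights on the treated units balance $\hat h$ as in (2). Under (P) this has probability tending to one (Section 6.2).

*Remark 2.* Theorem 3.2 of [1] also says that MR solves $\mathbb E_n[w(Y-\hat\beta^1)]=0$. This is immediate from $\mathbb E_nw=1$, the first coordinate of the balance equation in (2).

## 4 | COUNTEREXAMPLES

Let $W=(S,T,U)$ have independent coordinates, with $S,T$ uniform on $\{-1,1\}$ and $U$ uniform on $(0,1)$. Let $g=\frac12+\frac18(S+T)$. Unless stated otherwise, $Y^1=Y^0=S$, so $\beta=0$. The $U_i$ are distinct, so a fitted function of $W$ can depend on $A_i$ at the sample points.

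**Example 1 (variance, normality and rate).** Take $\hat g=g$ and, in both arms, $\hat Q_i=S_i+\epsilon_nA_i$ with $\epsilon_n\to0$. Condition (P) holds. Balancing $\hat Q$ gives $\hat\beta^1+\epsilon_n=\mathbb E_n\hat Q=\hat\beta^0$, so $\hat\beta=-\epsilon_n$ exactly.

- For $\epsilon_n=0$, both models are exact and $\hat\beta=0$. The variance estimator $\hat\sigma^2$ of [1] is $\mathbb E_n[w^2(Y-\hat\beta^1)^2]$ plus its control analogue. By (6) below, it tends to $\mathbb E[1/g+1/(1-g)]=14/3$. If independent standard normal noise is added to $Y$, the true asymptotic variance is $14/3$ by Theorem 3.3, while $\hat\sigma^2\to28/3$.
- For $\epsilon_n=S_1/\sqrt n$, both models are $\sqrt n$-consistent, but $\sqrt n\hat\beta$ is a random sign. It is not asymptotically normal.
- For $\epsilon_n=1/\log n$, the propensity score is exact, but $\hat\beta$ has no polynomial rate.

**Example 2 (singular limit).** Use only $\hat g^1=g$ and $\hat g^2=g+(1+A)S/n$. All of (P) holds except nonsingularity. Balancing $\hat g^2-\hat g^1$ gives
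$$2\hat\beta^1=\hat\beta^0=\mathbb E_n[(1+A)S]\to\tfrac18,$$
so $\hat\beta\to-\frac1{16}\neq\beta$. The weights exist with probability tending to one. Indeed, the constraints only prescribe weighted means of $(S,T)$, and these tend to the interior points $(\frac1{16},-\frac1{16})$ and $(\frac18,-\frac18)$ of the square $[-1,1]^2$.

**Example 3 (weights that do not converge).** Add independent standard normal noise to $Y^1$. Use only the outcome model $\hat Q=S$, changed for the treated arm to $-5$ where $U<1/n$. This model is consistent, (C) holds, and the weights exist with probability tending to one.

With probability tending to $\exp(-1)/3$, exactly one unit $i$ has $U_i<1/n$, and it is treated. Put $a=w_i/n$. If $a$ is small, the two balance equations force $\hat\pi=\frac12\pm\frac18+O(a)+o_p(1)$ at $\hat Q=\pm1$. Since $\hat\pi$ is affine in $\hat Q$, this gives $\hat\pi_i=-\frac18+O(a)+o_p(1)$, contradicting $\hat\pi_i>0$.

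Thus $a$ exceeds a positive constant with probability bounded away from zero. Given all treatments and covariates, $\hat\beta$ is normal with variance at least $a^2$, so it is inconsistent.

## 5 | DISCUSSION

Both halves of multiple robustness come from (2). A good outcome model is balanced, so it can be subtracted from $Y$ at no cost. A good propensity score lies in the same span as $\hat\pi$ and nearly solves the same equations, so its ratio to $\hat\pi$ tends to one. Neither argument depends on how the models were trained.

The examples bear on the use of MR in place of hyperparameter tuning. Networks with different hyperparameters may share a limit, which makes the matrix inverted in [1] singular. MR then balances their estimation errors, and Example 2 shows that this can destroy consistency. It would be useful to find conditions under which cross-fitted candidates with a common limit can all be kept.

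## 6 | APPENDIX

### 6.1 | Proof of the Main Theorem

*Proof of Lemma 1.* By (1), $\hat\pi$ is a linear combination of the coordinates of $\hat h$. Since $\mathbb E_n[w\hat C]=0$,
$$\mathbb E_nw=\mathbb E_n\big[w(1+\hat\gamma^T\hat C)\big]=\frac n{n_1}\,\mathbb E_nA=1 .$$
Together, these two equations say that $\mathbb E_n[w\hat h]=\mathbb E_n\hat h$. □

*Proof of Lemma 2.* As $\hat g$ is a coordinate of $\hat h$, we can write $\hat\pi-\hat g=t^T\hat h$. On treated units $\hat\pi/\hat g=1+t^T\hat z>0$, and on controls $\hat z=0$. Hence $w\hat h=\hat z/(1+t^T\hat z)$, and (2) gives the exact identity
$$\xi:=\mathbb E_n[\hat z-\hat h]=\mathbb E_n[\hat z-w\hat h]=\mathbb E_n\!\left[\frac{\hat z\hat z^T}{1+t^T\hat z}\right]t .\tag{4}$$
The denominators lie in $(0,1+B|t|]$. Let $\lambda$ be the least eigenvalue of $\mathbb E_n[\hat z\hat z^T]$. Multiplying (4) by $t^T$ gives
$$\frac{\lambda|t|}{1+B|t|}\le|\xi| .\tag{5}$$

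Now let $n\to\infty$. As soon as one unit is treated, $B\ge1$, so $\Delta\to0$. We then have three facts.

- $\lambda$ tends to the least eigenvalue of $\mathbb E[zz^T]=\mathbb E[hh^T/g]$, which is positive by (C).
- $|\xi|\le\Delta+O_p(n^{-1/2})$, because $z-h$ has mean zero and finite variance.
- $B\le\max_i|z_i|+\sqrt n\,\Delta=o_p(\sqrt n)$, because $\mathbb E|z|^2<\infty$ gives $nP(|z|>\epsilon\sqrt n)\to0$ for every $\epsilon>0$.

With $B\Delta\to0$, these give $B|\xi|/\lambda\to0$. So (5) yields
$$\max_{i:A_i=1}\left|\frac{\hat\pi_i}{\hat g_i}-1\right|\le B|t|\to0 .\tag{6}$$
The first coordinate of $\hat z-z$ is $A/\hat g-A/g$, so (6) and $\Delta\to0$ imply $\|w-A/g\|_n\to0$. By Cauchy–Schwarz and the law of large numbers, $\hat\beta^1=\mathbb E_n[AY/g]+o_p(1)\to\beta^1$. □

*Proof of Lemma 3.* Let $e=A(Y-Q)$, so that $\mathbb E[e\mid W]=0$. By (2), $\mathbb E_n[(1-w)\hat Q]=0$, and therefore
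$$\hat\beta^1=\mathbb E_nQ+\mathbb E_n[(1-w)(\hat Q-Q)]+\mathbb E_n[we].\tag{7}$$
The first term tends to $\beta^1$. The second is bounded in absolute value by $\|1-w\|_n\|\hat Q-Q\|_n\to0$. The third is within $\|w-Au\|_n\|e\|_n\to0$ of $\mathbb E_n[ue]$, which tends to $\mathbb E[ue]=0$. □

### 6.2 | Existence of the Weights

*Proof of Remark 1.* The nonnegative weights on the treated units that balance $\hat h$ form a compact set. If this set contains a strictly positive point, the product of the weights has a strictly positive maximizer $w$. The Lagrange condition gives $1/w_i=\hat\pi_i$ on treated units, for some $\hat\pi=\hat\theta^T\hat h$. Balance gives $\mathbb E_n\hat\pi=\mathbb E_n[w\hat\pi]=n_1/n$, so $\hat\pi$ has the form (1).

Under (P), consider
$$v=\frac A{\hat g}\Big(1-\hat z^T\big(\mathbb E_n[\hat z\hat z^T]\big)^{-1}\xi\Big).$$
Then $\mathbb E_n[v\hat h]=\mathbb E_n\hat z-\xi=\mathbb E_n\hat h$, and $v$ is positive on treated units when $B|\xi|/\lambda<1$. The proof above that $B|\xi|/\lambda\to0$ did not use the weights. □

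### 6.3 | Rate and Limit Distribution

The first lemma is the usual cross-fitting bound [11].

**Lemma 4.** Let $x$ be held out, and let $\varepsilon(O)$ be square integrable with $\mathbb E[\varepsilon\mid W]=0$. Then
$$\mathbb E\big|\mathbb E_n[\varepsilon x]\big|^2\le\frac Jn\,\mathbb E\,\mathbb E_n[\varepsilon^2|x|^2].$$
In particular, $\mathbb E_n[\varepsilon x]$ is $O_p(n^{-1/2})$, and it is $o_p(n^{-1/2})$ if $\|x\|_n\to0$.

*Proof.* Given a fold's function $f$, its summands are independent and centered. Cauchy–Schwarz over the $J$ folds gives the inequality. For the last claim, if $|x|\le b$, then for every $R$,
$$\mathbb E\,\mathbb E_n[\varepsilon^2|x|^2]\le R\,\mathbb E\|x\|_n^2+b^2\,\mathbb E[\varepsilon^2I(\varepsilon^2>R)].$$
Let $n\to\infty$, using bounded convergence, and then let $R\to\infty$. □

**Lemma 5.** Let $x$ be held out, let $\hat\tau$ converge to a constant vector $\tau$, and suppose that $\max_iw_i\le1/c$ with probability tending to one. With $p=\max(\tau^Tx,c/2)$,
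$$\mathbb E_n[we]=\mathbb E_n[e/p]+O_p\big(\|\hat\pi-\hat\tau^Tx\|_n\big)+o_p(n^{-1/2}).$$

*Proof.* Let $|x|\le b$, $d=\hat\tau-\tau$ and $\rho=c/(4b)$. With probability tending to one, $|d|\le\rho$ and $\hat\pi\ge c$ on treated units. On this event put
$$\tilde\pi=p+d^Tx=\max(\hat\tau^Tx,\ c/2+d^Tx).$$
The second entry lies in $[c/4,3c/4]$. So $\tilde\pi\ge c/4$, and $|\hat\pi-\tilde\pi|\le|\hat\pi-\hat\tau^Tx|$ on treated units. Thus
$$\big|\mathbb E_n[we-e/\tilde\pi]\big|\le4c^{-2}\|e\|_n\|\hat\pi-\hat\tau^Tx\|_n .$$
Since $|d^Tx|/p\le\frac12$, the geometric series for $1/(p+d^Tx)$ gives
$$\big|\mathbb E_n[e/\tilde\pi-e/p]\big|\le\frac{|d|}{\rho}\sum_{j\ge1}\rho^j\,\Big|\mathbb E_n\big[e\,x^{\otimes j}/p^{j+1}\big]\Big| ,$$
where $x^{\otimes j}$ is the tensor power, of norm $|x|^j$. By Lemma 4, the $j$th summand has expectation at most $2^{-j}(2/c)(J\,\mathbb Ee^2/n)^{1/2}$. The sum is therefore $O_p(n^{-1/2})$, and $d\to0$. □

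*Proof of Theorem 3.2.* In case (a), Cauchy–Schwarz and Lemma 4 give
$$\xi=\mathbb E_n\Big[\Big(\frac A{\hat g}-\frac Ag\Big)\hat h\Big]+\mathbb E_n\Big[\Big(\frac Ag-1\Big)(\hat h-\tilde h)\Big]+\mathbb E_n\Big[\Big(\frac Ag-1\Big)\tilde h\Big]=O_p(n^{-r}).$$
By (5) and (6), $|t|=O_p(n^{-r})$, and so $\|w-A/g\|_n=O_p(n^{-r})$. Hence $\hat\beta^1=\mathbb E_n[AY/g]+O_p(n^{-r})=\beta^1+O_p(n^{-r})$.

In case (b), the first two terms of (7) sum to $\beta^1+O_p(n^{-r})$. From $w\hat\pi=A$ we have $\mathbb E_n[w\hat h\hat h^T]\hat\theta=\mathbb E_n[A\hat h]$. The matrix tends to the nonsingular $\mathbb E[gu\,hh^T]$ and the right side tends to $\mathbb E[gh]$, so $\hat\theta$ tends to a constant $\theta$. Lemma 5 with $x=\tilde h$ and $\hat\tau=\hat\theta$, followed by Lemma 4, gives $\mathbb E_n[we]=O_p(n^{-r})$. □

*Proof of Theorem 3.3.* Put $s=\mathbb E_n\psi=O_p(n^{-1/2})$. In both cases $h$ is bounded, being the limit of bounded predictions, and $w$ is bounded with probability tending to one.

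In case (a), let $\hat m=\alpha^T\hat h$. By (2) and the identity $w-A/g=-(w/g)(\hat\pi-g)$,
$$\hat\beta^1-\mathbb E_n\Big[m+\frac{A(Y-m)}g\Big]=\mathbb E_n[(1-w)(\hat m-m)]-\mathbb E_n\Big[\frac{w(Y-m)}g\,\big(t^T\hat h+\hat g-g\big)\Big].$$
In the first term on the right, replacing $w$ by $A/g$ costs $O_p(n^{-1/2})\,o_p(1)$. By (3), what remains is $\mathbb E_n[(1-A/g)\,\alpha^T(\tilde h-h+Hs)]+o_p(n^{-1/2})$, which is $o_p(n^{-1/2})$ by Lemma 4.

In the second term, $t=O_p(n^{-1/2})$ multiplies an average that tends to $\mathbb E[(Q-m)h/g]=0$. By (3), the part containing $\hat g-g$ contributes $-\mathbb E[(Q-m)H_*/g]\,s+o_p(n^{-1/2})$. This gives the stated $\phi^1$.

In case (b), the middle term of (7) is $\mathbb E[(1-gu)H_*]\,s+o_p(n^{-1/2})$ by (3). For the last term, apply Lemma 5 with
$$x=(\tilde h,\operatorname{vec}H),\qquad\hat\tau=\big(\hat\theta,\operatorname{vec}(\hat\theta s^T)\big)\to(\theta,0).$$
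Here $\hat\tau^Tx=\hat\theta^T(\tilde h+Hs)$, so (3) gives $\mathbb E_n[we]=\mathbb E_n[e/p]+o_p(n^{-1/2})$, with $p=\max(\theta^T\tilde h,c/2)$.

Since $\|\hat\pi-\theta^Th\|_n\to0$ and $\hat\pi\ge c$ on treated units, the limit in (O) is $u=1/\max(\theta^Th,c/2)$ almost surely. Thus $1/p-u$ is held out and $\|1/p-u\|_n\to0$. Lemma 4 gives $\mathbb E_n[e/p]=\mathbb E_n[ue]+o_p(n^{-1/2})$, which yields the stated $\phi^1$.

The central limit theorem applied to $\phi^1-\phi^0$ completes the proof. □
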